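\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Universal Consistency of Stochastic Convex Optimization\\ in the Ergodic and Strongly Mixing Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic convex optimization in Hilbert space is the standard example of a problem that can be learned from i.i.d.\ data although uniform convergence fails. Uniform convergence is known to survive when independence is weakened to ergodicity. We ask whether learnability survives too, and answer the question for convex minimization and for convex-concave saddle point problems. (1) On a bounded closed convex domain, every Lipschitz convex loss can be learned from all stationary ergodic processes if and only if the domain is compact. The negative half holds even for a smooth loss and reversible Markov chains. (2) On any such domain, compact or not, one learner is almost surely consistent for all stationary strongly mixing ($\alpha$-mixing) processes, with no condition on the mixing rate. It is built from a rule with a dimension-free finite sample bound. (3) No deterministic regularization schedule is consistent for all these processes. As a by-product, we obtain a classification rule that is Bayes consistent for every stationary strongly mixing process, which is known to be impossible for ergodic processes.
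\end{abstract}

\section{Introduction}

Many learning tasks amount to minimizing the expectation of a convex loss, or to finding a saddle point of the expectation of a convex-concave one. In kernel methods the parameter lives in an infinite-dimensional Hilbert space. In time series analysis and reinforcement learning the data form a single dependent trajectory. The natural minimal assumption on such a trajectory is that it is stationary and ergodic, so that the average loss of each fixed parameter converges to its expectation.

For problems that are learned by uniform convergence, this assumption is enough. Adams and Nobel \cite{AN10} proved a uniform law of large numbers for countable VC classes under every ergodic process. Van Handel \cite{vH13} extended it to every separable bounded class that obeys the uniform law under all i.i.d.\ processes. Lipschitz convex problems in Hilbert space lie outside this theory. With i.i.d.\ data they are learnable at the distribution-free rate $O(1/\sqrt n)$, but their empirical risks need not converge uniformly \cite{SSSS10}.

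This leaves some basic questions. Can these problems be learned from every ergodic process? If not, how weak a mixing condition is sufficient? Must the learner know how fast the process mixes? The dimension-free analyses of stochastic gradient methods \cite{DAJJ12,AD13} do not answer them. They need the conditional law of a future sample to approach the stationary law in total variation, and neither ergodicity nor strong mixing implies this. To our knowledge the questions have remained open.

In this paper we answer all three. The harder part is the positive result. Regularization with weight $\lambda$ amplifies sampling error by $1/\lambda$. Consistency requires $\lambda\to0$, and the sampling error may decay more slowly than any schedule that we fix. Hold-out validation cannot be trusted either: under strong mixing, a parameter fitted to one part of the trajectory can have a small loss on all the rest and still have a large risk.

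Our approach has four steps. (1) We solve the regularized problem on separated blocks, and lower $\lambda$ only as long as most of the regularization paths agree. (2) We show that paths which agree with each other must also agree with one deterministic auxiliary path. The mixing coefficient enters here without the factor $1/\lambda$. (3) The best responses to the auxiliary path are deterministic, so the maximum in the duality gap is separated from the sample. (4) We pass from convergence in expectation to almost sure convergence by averaging over dyadic time scales and comparing the future with the past.

The conclusions are as follows.
\begin{enumerate}
\item Ergodicity suffices for all Lipschitz convex losses exactly when the domain is compact. In particular, distribution-free learnability from i.i.d.\ data does not imply learnability from ergodic data.
\item Strong mixing suffices on every bounded domain. The rate may be unknown and arbitrarily slow.
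\item The regularized empirical minimizer fails on some strongly mixing process unless its weight depends on the data.
\end{enumerate}

\section{Preliminaries}

This section sets up the problem, states the algorithm and reviews earlier work.

\subsection{Stochastic convex and saddle point problems}

Let $\mathcal X$ and $\mathcal Y$ be subsets of separable Hilbert spaces, and give $\cZ=\mathcal X\times\mathcal Y$ the product Hilbert norm. Let $(\xi_t)_{t\in\mathbb Z}$ be a stationary process on a standard Borel space $\Xi$, with marginal law $\pi$. Given a loss $\Phi$, the problem is
\[
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \phi(x,y),\qquad \phi(x,y)=\E_{\xi\sim\pi}\Phi(x,y,\xi).
\]
The error of $z=(x,y)$ is its duality gap
\[
\Err(z)=\sup_{y'\in\mathcal Y}\phi(x,y')-\inf_{x'\in\mathcal X}\phi(x',y).
\]
Stochastic convex optimization is the case $\mathcal Y=\{0\}$, where $\Err$ is the excess risk.

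A \emph{learner} is a sequence of $\cZ$-valued measurable functions $A_n$ of $\xi_1,\dots,\xi_n$ and of an independent random seed. It may depend on $\Phi$ and $\cZ$. It is \emph{weakly consistent} for a process if $\Err(A_n)\to0$ in probability, and \emph{strongly consistent} if the convergence is almost sure.

For a finite sequence $S$ of samples and $\lambda>0$, let $z_\lambda(S)$ be the saddle point on $\cZ$ of
\[
\frac1{|S|}\sum_{\xi\in S}\Phi(x,y,\xi)+\frac\lambda2\|x\|^2-\frac\lambda2\|y\|^2 .
\]
Let $z^*_\lambda$ be the same point with $\phi$ in place of the empirical average. Under the assumptions of Section \ref{sec:main} both objectives are continuous and strongly convex-concave, so both points exist and are unique. For two paths $Z=(Z_0,Z_1,\dots)$ and $Z'$ in $\cZ$, put
\[
d_j(Z,Z')=\Big(\sum_{l=0}^{j}\|Z_l-Z'_l\|^2\Big)^{1/2}.
\]
Algorithm \ref{alg} uses these distances to choose $\lambda$. If $n=1$ or $b=0$, it returns $0$.

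\begin{algorithm}[ht]
\caption{Regularization by agreement}\label{alg}
\begin{algorithmic}[1]
\STATE Set $m=\lceil 50\ln n\rceil$, $b=\lfloor n/(4m)\rfloor$, $J=\lceil\log_2n\rceil$ and $\lambda_j=2^{-j}$.
\FOR{$i=1,\dots,2m$}
\STATE Form the block $S_i=(\xi_t:(2i-1)b<t\le 2ib)$.
\STATE Set $Z^i_0=0$ and $Z^i_j=z_{\lambda_j}(S_i)$ for $j=1,\dots,J$.
\ENDFOR
\STATE Call $i$ a \emph{center at level $j$} if $d_j(Z^i,Z^{i'})\le\lambda_j$ for at least $4/5$ of the indices $i'\in\{1,\dots,2m\}$.
\STATE Let $\hat\jmath\in\{0,\dots,J\}$ be the largest level with a center, and $\hat\imath$ its first center.
\ENSURE $\hat z_n=Z^{\hat\imath}_{\hat\jmath}$
\end{algorithmic}
\end{algorithm}

\subsection{Related work}

Duchi et al.\ \cite{DAJJ12} analyzed mirror descent in terms of total variation and Hellinger mixing times. Agarwal and Duchi \cite{AD13} treated stable online algorithms under $\beta$- and $\varphi$-mixing. Their bounds imply consistency for every $\beta$-mixing process, which is the widest rate-free guarantee for Lipschitz convex losses that we know of. Later work improved the rates under $\varphi$-mixing \cite{Ma22} and adapted to the unknown mixing time of a finite chain \cite{DL22}.

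The closest positive result is that of Steinwart, Hush and Scovel \cite{SHS09}. They showed that support vector machines are consistent under a law of large numbers for some regularization schedule that depends on the process. They gave explicit schedules when the $\alpha$-mixing coefficients decay polynomially. The closest negative results show that density estimation \cite{AN98}, classification and regression \cite{Nob99} are impossible from general ergodic data. Those problems have no distribution-free rate even for i.i.d.\ data, so they do not decide our question.

We borrow several ideas. The hard losses are modeled on the examples in \cite{SSSS10}, and defeating a learner in stages by ever slower processes follows \cite{Rya88,AN98,Nob99}. Linearizing at the population solution (Lemma \ref{lem:reg}) is the argument used for support vector machines in \cite{SHS09}. Algorithm \ref{alg} combines the majority-ball device of \cite{NY83,HS16} with a stopping rule in the spirit of Lepski \cite{Lep90}. That reproducible outputs generalize was observed for i.i.d.\ data in \cite{ILPS22}. An auxiliary sequence separates the maximum from the expectation in \cite{NJLS09}. Wang et al.\ \cite{Wang17} combine that device with conditioning at a lag, which we use in Lemma \ref{lem:lln} and which also appears in \cite{DAJJ12}.

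\section{Main Theorems}\label{sec:main}

Theorem \ref{thm:ergodic} treats ergodic data, and Theorems \ref{thm:finite}--\ref{thm:schedule} treat strongly mixing data. Complete proofs are in Section \ref{sec:supp}. We use three assumptions.

\begin{assumption}[Convex domain]\label{as:dom}
The sets $\mathcal X$ and $\mathcal Y$ are closed and convex, and each contains the origin.
\end{assumption}

\begin{assumption}[Bounded domain]\label{as:bdd}
Every $z\in\cZ$ has $\|z\|\le1$.
\end{assumption}

\begin{assumption}[Lipschitz convex-concave loss]\label{as:loss}
The loss is measurable in $\xi$. For every $\xi$ it is convex in $x$, concave in $y$ and $1$-Lipschitz on $\cZ$, and $|\Phi(0,0,\xi)|\le1$.
\end{assumption}

\begin{definition}
For two $\sigma$-fields let $\alpha(\mathcal F,\mathcal G)=\sup_{E\in\mathcal F,E'\in\mathcal G}|\Prob(E\cap E')-\Prob(E)\Prob(E')|$. Put
\[
\alpha(k)=\alpha\big(\sigma(\xi_t:t\le0),\ \sigma(\xi_t:t\ge k)\big).
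\]
The process is \emph{strongly mixing} if $\alpha(k)\to0$. It has a \emph{trivial tail} if every event in $\bigcap_k\sigma(\xi_t:t\le-k)$ has probability $0$ or $1$.
\end{definition}

For stationary processes these notions are ordered as follows \cite{Bra05}:
\begin{equation}\label{eq:chain}
\varphi\text{-mixing}\ \Rightarrow\ \beta\text{-mixing}\ \Rightarrow\ \text{strongly mixing}\ \Rightarrow\ \text{trivial tail}\ \Rightarrow\ \text{ergodic}.
\end{equation}

\subsection{Learning from Ergodic Data}

By a \emph{finite chain} we mean a stationary, irreducible, aperiodic and reversible Markov chain on a finite subset of $\Xi$.

\begin{theorem}\label{thm:ergodic}
Let $\cZ$ satisfy Assumptions \ref{as:dom} and \ref{as:bdd}.
\begin{enumerate}
\item[(a)] Suppose $\cZ$ is norm compact. For every loss satisfying Assumption \ref{as:loss}, the learner $z_{1/n}(\xi_1,\dots,\xi_n)$ is strongly consistent for all stationary ergodic processes.
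\item[(b)] Suppose $\cZ$ is not norm compact. There are $c>0$ and a loss with Lipschitz gradient, satisfying Assumption \ref{as:loss}, with the following property. For every learner that is weakly consistent for all finite chains, there is a stationary reversible Markov chain with trivial tail on which
\[
\limsup_{n\to\infty}\Prob\big(\Err(A_n)\ge c\big)\ge\tfrac12,
\qquad
\Prob\big(\Err(A_n)\ge c\text{ infinitely often}\big)=1 .
\]
Hence no learner for this loss is weakly consistent for all stationary ergodic processes.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch of Theorem \ref{thm:ergodic}]
Part (a) is uniform convergence. For (b), a noncompact domain extends a fixed distance in infinitely many nearly orthogonal directions. Each direction gets a slowly flipping sign. One sign offers a tiny reward for moving in that direction, and the other imposes a constant penalty. If the favorable sign never flipped, a consistent learner would eventually have to take the reward. We make the flip so rare that the learner takes it first.
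\end{proof}

The obstruction concerns only vanishing error. Any accuracy that is fixed in advance can be reached.

\begin{proposition}\label{prop:fixed}
Under Assumptions \ref{as:dom}--\ref{as:loss}, for every $\lambda>0$ and every stationary ergodic process, $\limsup_n\Err(z_\lambda(\xi_1,\dots,\xi_n))\le\lambda/4$ almost surely.
\end{proposition}

\subsection{Learning from Strongly Mixing Data}

Define
\[
\theta(N)=\min_{1\le k\le N}\Big\{\sqrt{2k/N}+10\,\alpha(k)\Big\}.
\]
This tends to $0$ exactly when the process is strongly mixing.

\begin{theorem}\label{thm:finite}
Let Assumptions \ref{as:dom}--\ref{as:loss} hold, let $n\ge2$, and suppose $b=\lfloor n/(4\lceil50\ln n\rceil)\rfloor\ge1$. For every stationary process, the output of Algorithm \ref{alg} satisfies
\[
\E\,\Err(\hat z_n)\le1600\sqrt{\theta(b)} .
\]
In particular, it is weakly consistent for all stationary strongly mixing processes.
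\end{theorem}

\begin{proof}[Proof Sketch of Theorem \ref{thm:finite}]
Let $j^\circ$ be the last level at which two neighboring paths agree with probability at least $1/2$. A covariance inequality, applied to a Gaussian kernel, gives a deterministic path $\bar z$ that a block follows up to level $j^\circ$ with probability at least $1/3$. Each $\bar z_j$ is then a fixed point of $\cZ$ whose empirical gap is small with constant probability, so its true gap is small. With high probability the algorithm stops no later than $j^\circ$, and its majority ball contains a path close to $\bar z$. Agreement is monotone in the level, so we need to control only three events, however many levels there are.
\end{proof}

\textbf{Remark:} (1) If $\theta(n)$ were known, Lemmas \ref{lem:reg} and \ref{lem:lln} with $\lambda=4\sqrt{\theta(n)}$ would give the bound $2\sqrt{\theta(n)}$. Algorithm \ref{alg} matches it up to a constant and a factor $\log n$ in the sample size. (2) If $\alpha(k)=O(k^{-a})$, the bound is $O((\log n/n)^{a/(4a+2)})$. We do not claim that this exponent is optimal.

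\begin{theorem}\label{thm:strong}
Under Assumptions \ref{as:dom}--\ref{as:loss}, there is a deterministic learner that is strongly consistent for all stationary strongly mixing processes.
\end{theorem}

\begin{theorem}\label{thm:schedule}
Let $\mathcal X$ be the unit ball of $\ell_2$ and $\mathcal Y=\{0\}$. There is a quadratic loss satisfying Assumption \ref{as:loss} such that, for every deterministic sequence $\lambda(n)>0$, the learner $z_{\lambda(n)}(\xi_1,\dots,\xi_n)$ fails to be weakly consistent for some stationary strongly mixing process.
\end{theorem}

\begin{corollary}\label{cor:class}
For every $d$ there is a classification rule with the following property. For every stationary strongly mixing process on $\mathbb R^d\times\{-1,1\}$, its misclassification risk under $\pi$ converges almost surely to the Bayes risk.
\end{corollary}

These results have three consequences.

\textbf{Strong mixing is the last sufficient condition in (\ref{eq:chain}).} On a noncompact domain, one learner handles all strongly mixing processes. For some losses, no learner handles all processes with trivial tail.

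\textbf{Ergodic learning needs the same domains as uniform convergence.} On a compact domain every loss has a uniform law under ergodic sampling, and such a law yields a consistent learner. By Theorem \ref{thm:ergodic}, all losses on a domain are therefore learnable from ergodic data if and only if all of them have such a law. For i.i.d.\ data this equivalence is false \cite{SSSS10}.

\textbf{Classification needs no mixing rate.} Corollary \ref{cor:class} removes the polynomial decay condition of \cite{SHS09} for stationary data. By \cite{Nob99}, it cannot be extended to all ergodic processes.

\section{Conclusion}

Lipschitz convex and convex-concave problems in Hilbert space can be learned from every stationary strongly mixing process by a single learner. Under ergodicity alone, this is possible for all losses only on compact domains. The learner uses agreement between separated blocks in place of knowledge of the mixing rate. It remains to find the best exponent in Theorem \ref{thm:finite}, and to describe the individual losses on a noncompact domain that can be learned from ergodic data.

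\section{Supplementary}\label{sec:supp}

Section \ref{sec:facts} states the published results that we use. Section \ref{sec:proofs} proves the theorems from three lemmas, and Section \ref{sec:lemmas} proves the lemmas.

\subsection{Cited results}\label{sec:facts}

\begin{fact}[{\cite[Lemma 2.2]{DP82}}]\label{f:cov}
Let $V,V'$ take values in the unit ball of a separable Hilbert space, and be measurable with respect to $\mathcal F$ and $\mathcal G$ respectively. Then $|\E\ip{V}{V'}-\ip{\E V}{\E V'}|\le10\,\alpha(\mathcal F,\mathcal G)$.
\end{fact}

\begin{fact}[{\cite{Str65}, \cite[Theorem 2.7.2]{Cla83}}]\label{f:sub}
Let $f(u,\xi)$ be $\pi$-integrable in $\xi$, and convex and $L$-Lipschitz in $u$ on a separable Hilbert space. Every subgradient of $\E_\pi f(\cdot,\xi)$ at a point $u$ equals $\E_\pi g(\xi)$ for a measurable $g$ with $g(\xi)\in\partial f(u,\xi)$ for $\pi$-almost every $\xi$.
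\end{fact}

\begin{fact}[{\cite[Theorem 5.1]{Bra05}}]\label{f:prod}
If the $\sigma$-fields $\mathcal F_k\vee\mathcal G_k$, $k\ge1$, are independent, then $\alpha(\bigvee_k\mathcal F_k,\bigvee_k\mathcal G_k)\le\sum_k\alpha(\mathcal F_k,\mathcal G_k)$.
\end{fact}

\begin{fact}[{\cite[Theorems 2.31 and 4.63]{SC08}}]\label{f:svm}
The excess misclassification risk of $\mathrm{sign}(w)$ is at most the excess hinge risk of $w$. The reproducing kernel Hilbert space of a Gaussian kernel on $\mathbb R^d$ is dense in $L^1(\mu)$ for every probability measure $\mu$.
\end{fact}

\subsection{Proofs}\label{sec:proofs}

For $z=(x,y)$ and $u=(x',y')$ in $\cZ$, put
\[
\psi(z,u,\xi)=\Phi(x,y',\xi)-\Phi(x',y,\xi).
\]
Write $\psi_S$ for its average over $S$ and $\psi_\pi$ for its expectation. The function $\psi$ is antisymmetric in $(z,u)$, it is convex and $2$-Lipschitz in $z$, and $|\psi(z,u,\xi)|\le\|z-u\|$. Also $\Err(z)=\sup_u\psi_\pi(z,u)$. Under Assumption \ref{as:bdd}, $\Err$ is therefore convex and $2$-Lipschitz with values in $[0,2]$.

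\begin{lemma}\label{lem:reg}
Let Assumptions \ref{as:dom} and \ref{as:loss} hold and let $\lambda>0$. Then $z_\lambda(S)$ is measurable in $S$, and the following hold.
\begin{enumerate}
\item[(i)] For all $u\in\cZ$, both $\psi_S(z_\lambda(S),u)$ and $\psi_\pi(z^*_\lambda,u)$ are at most $\lambda\|u\|^2/4$.
\item[(ii)] There is a measurable $g$ with $\|g\|\le2$, depending on $\lambda$ and $\pi$, such that whenever the entries of $S$ have law $\pi$,
\[
\|z_\lambda(S)-z^*_\lambda\|\le\frac1\lambda\Big\|\frac1{|S|}\sum_{\xi\in S}g(\xi)-\E_\pi g\Big\|\quad\text{almost surely.}
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lln}
If $g$ is a measurable map from $\Xi$ to a separable Hilbert space with $\|g\|\le M$, then $\E\|N^{-1}\sum_{t=1}^Ng(\xi_t)-\E_\pi g\|\le M\theta(N)$.
\end{lemma}

\begin{lemma}\label{lem:count}
Let $E_1,\dots,E_N$ be events of probability $p$ with $\alpha(\sigma(E_1,\dots,E_{i-1}),\sigma(E_i))\le a$ for all $i$. Let $\hat p$ be the fraction of them that occur. Then $\Prob(\hat p\ge p+0.1)$ and $\Prob(\hat p\le p-0.1)$ are each at most $e^{-N/200}+20a$.
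\end{lemma}

\subsubsection{Proof of Theorem \ref{thm:ergodic} and Proposition \ref{prop:fixed}}

\begin{proof}[Proof of Theorem \ref{thm:ergodic}]
(a) Let $S=(\xi_1,\dots,\xi_n)$. Apply Birkhoff's theorem at the points of a finite $\epsilon$-net of $\cZ\times\cZ$, use the Lipschitz property, and let $\epsilon\downarrow0$ along a sequence. This gives $\sup_{z,u}|\psi_S-\psi_\pi|\to0$ almost surely. By Lemma \ref{lem:reg}(i), $\Err(z_{1/n}(S))\le1/(4n)+\sup_{z,u}|\psi_S-\psi_\pi|$.

(b) One of $\mathcal X,\mathcal Y$ is not compact. Assume it is $\mathcal X$. We construct a convex loss $f$ on $\mathcal X$, set $\Phi(x,y,\xi)=f(x,\xi)$, and write $A_n$ for the $\mathcal X$-component of the output. In the other case use $\Phi=-f(y,\xi)$ in the same way.

\emph{Step 1: the directions.} Take a sequence in $\mathcal X$ with no norm convergent subsequence. Since $\mathcal X$ is weakly compact, a subsequence $(w_k)_{k\ge1}$ converges weakly to some $w_0\in\mathcal X$ and satisfies $\|w_k-w_0\|\ge\rho$ for some $\rho\in(0,2]$. The unit vectors $e_k=(w_k-w_0)/\|w_k-w_0\|$ converge weakly to $0$. After passing to a further subsequence,
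\[
|\ip{e_i}{e_k}|\le2^{-k}\rho/8\qquad(i<k).
\]
It follows that
\begin{equation}\label{eq:dirs}
\ip{e_k}{w_k-w_0}\ge\rho,\qquad\ip{e_i}{w_k-w_0}\le\rho/4\quad(i\ne k).
\end{equation}
The absolute row sums of the Gram matrix of $(e_i)$ are at most $2$. So the map $Tw=(\ip{e_i}{w})_i$ into $\ell_2$ has $\|T\|^2\le2$.

\emph{Step 2: the loss.} Let $\Xi=\{-1,1\}^{\mathbb N}$ and $\epsilon_i=(\rho/20)^i$. Define
\[
f(w,s)=\frac1{16}\sum_{i:\,s_i=-1}\big(\ip{e_i}{w-w_0}-\rho/4\big)_+^2-\sum_{i\ge1}\epsilon_is_i\ip{e_i}{w-w_0}.
\]
This function is convex in $w$. The gradient of its first term is $\frac18T^*a_s(T(w-w_0))$, where $a_s:\ell_2\to\ell_2$ is $1$-Lipschitz and $a_s(0)=0$. That gradient is $\frac14$-Lipschitz and has norm at most $\frac12$ on $\mathcal X$. Since $\sum_i\epsilon_i\le\frac19$ and $f(w_0,s)=0$, Assumption \ref{as:loss} holds.

\emph{Step 3: the processes.} For $p\in[0,\frac12]^{\mathbb N}$, let $\Prob_p$ be the law under which the coordinates $(\xi_{t,i})_{t\in\mathbb Z}$ are independent two-state Markov chains with uniform marginals, coordinate $i$ flipping with probability $p_i$ at each step. This is a stationary reversible Markov chain.

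Suppose all $p_i>0$. If $V$ depends on finitely many of the variables $\xi_{t,i}$, then $\E[V\mid\xi_t,\,t\le-k]\to\E V$ in $L^2$, because only a finite chain is involved. Such $V$ are dense in $L^2$. Hence the tail is trivial.

\emph{Step 4: choosing $p$.} Set $n_0=0$. Suppose $n_1<\dots<n_{k-1}$ and $p_1,\dots,p_{k-1}>0$ have been chosen, and let $p^{(k)}=(p_1,\dots,p_{k-1},0,0,\dots)$. Under $\Prob_{p^{(k)}}$ the signs $\sigma=(\xi_{1,i})_{i\ge k}$ never change. Given $\sigma$, the process is a finite chain. Its risk is
\[
F_\sigma(w)=Q_\sigma(w)-\sum_{i\ge k}\epsilon_i\sigma_i\ip{e_i}{w-w_0},
\]
where $Q_\sigma\ge0$ is the expectation of the first term of $f$. If $\sigma_k=1$, then $Q_\sigma(w_k)=0$ by (\ref{eq:dirs}). In that case every $w\in\mathcal X$ with $\ip{e_k}{w-w_0}\le3\rho/4$ satisfies
\[
F_\sigma(w)-F_\sigma(w_k)\ge\epsilon_k\frac\rho4-2\sum_{i>k}\epsilon_i\ge\epsilon_k\Big(\frac\rho4-\frac\rho9\Big)>0 .
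\]
Define the event
\[
C_{k,n}=\big\{\xi_{1,k}=1,\ \ip{e_k}{A_n-w_0}\le3\rho/4\big\}.
\]
Consistency for finite chains gives $\Prob_{p^{(k)}}(C_{k,n}\mid\sigma)\to0$ for every $\sigma$. By dominated convergence there is $n_k>n_{k-1}$ with $\Prob_{p^{(k)}}(C_{k,n_k})\le2^{-k}$. Set $p_k=2^{-k}/n_k$ and continue.

\emph{Step 5: failure under $\Prob_p$.} Couple $\Prob_p$ and $\Prob_{p^{(k)}}$ through the same seed, the same $\xi_1$ and the same flips in coordinates below $k$. Their first $n_k$ samples differ with probability at most $n_k\sum_{i\ge k}p_i\le2^{1-k}$. Hence $\Prob_p(C_{k,n_k})\le3\cdot2^{-k}$.

The risk under $\Prob_p$ is $\frac1{32}\sum_i(\ip{e_i}{w-w_0}-\rho/4)_+^2$, and its minimum is $0$. So $\Err(A_{n_k})\ge c:=\rho^2/128$ on the event $\{\xi_{1,k}=1\}\setminus C_{k,n_k}$, whose probability tends to $\frac12$. Almost surely $\xi_{1,k}=1$ for infinitely many $k$, while only finitely many $C_{k,n_k}$ occur by the Borel--Cantelli lemma. This proves both claims.
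\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Birkhoff's theorem extends to bounded functions with values in a separable Hilbert space, by approximation in $L^1$ with simple functions. Lemma \ref{lem:reg}(ii) then gives $z_\lambda(\xi_1,\dots,\xi_n)\to z^*_\lambda$ almost surely. The function $\Err$ is continuous, and $\Err(z^*_\lambda)\le\lambda/4$ by Lemma \ref{lem:reg}(i).
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:finite}}

We prove a statement that does not need a bounded domain, so that it also covers Corollary \ref{cor:class}.

\begin{proposition}\label{prop:main}
Let Assumptions \ref{as:dom} and \ref{as:loss} hold, and let $b\ge1$ in Algorithm \ref{alg}. Let $\mathcal H$ be a nonempty family of functions $h:\cZ\times\Xi\to[-B,B]$ that are measurable in $\xi$ and $B$-Lipschitz in $z$. Suppose that
\begin{equation}\label{eq:emp}
\frac1{|S|}\sum_{\xi\in S}h(z_\lambda(S),\xi)\le B\lambda\qquad\text{for all }h\in\mathcal H,\ S\text{ and }\lambda>0 .
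\end{equation}
Put $R(z)=\sup_{h\in\mathcal H}\E_\pi h(z,\xi)$. Then $\E R(\hat z_n)\le800B\sqrt{\theta(b)}$ for every stationary process.
\end{proposition}

Theorem \ref{thm:finite} is the case $\mathcal H=\{\psi(\cdot,u,\cdot):u\in\cZ\}$ and $B=2$. Condition (\ref{eq:emp}) then holds by Lemma \ref{lem:reg}(i).

\begin{proof}[Proof of Proposition \ref{prop:main}]
Write $\theta=\theta(b)$. The function $R$ is $B$-Lipschitz and at most $B$, so we may assume $\theta\le1/81$. The definition of $\theta$ gives $\theta\ge n^{-1/2}$ and $10\alpha(b)\le\theta$.

The blocks are equally distributed, as are the pairs $(S_{2i-1},S_{2i})$. Consecutive blocks are more than $b$ steps apart. Hence Lemma \ref{lem:count} applies with $a=\alpha(b)$ to any fixed measurable property of the $2m$ blocks, or of the $m$ pairs. Each application fails with probability at most
\[
\delta=e^{-m/200}+20\alpha(b)\le n^{-1/4}+2\theta\le\tfrac43\sqrt\theta .
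\]
Since $d_j$ is nondecreasing in $j$ and $\lambda_j$ is decreasing, a center at one level is a center at every lower level.

\emph{Step 1: the algorithm does not stop too early.} Choose $l\ge0$ with $9\sqrt\theta\le\lambda_l<18\sqrt\theta$. Then $\lambda_l\ge1/n$, so $l\le J$. Let $Z^*=(0,z^*_{\lambda_1},z^*_{\lambda_2},\dots)$. By Lemmas \ref{lem:reg}(ii) and \ref{lem:lln},
\[
\E\,d_l(Z^1,Z^*)\le\sum_{j=1}^l\frac{2\theta}{\lambda_j}\le\frac{4\theta}{\lambda_l}.
\]
Markov's inequality gives $\Prob(d_l(Z^1,Z^*)>\lambda_l/2)\le8\theta/\lambda_l^2<0.1$. By Lemma \ref{lem:count}, with probability at least $1-\delta$, at least $4/5$ of the paths satisfy $d_l(Z^i,Z^*)\le\lambda_l/2$. Each of them is then a center at level $l$, and so
\begin{equation}\label{eq:a}
\hat\jmath\ge l .
\end{equation}

\emph{Step 2: the algorithm does not stop too late.} Define the deterministic level
\[
j^\circ=\max\big\{0\le j\le J:\ \Prob\big(d_j(Z^1,Z^2)\le2\lambda_j\big)\ge\tfrac12\big\}.
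\]
The set contains $0$. If $\hat\jmath>j^\circ$, then level $j=j^\circ+1$ has a center. At most $0.4m$ paths are farther than $\lambda_j$ from it, so at least $0.6m$ pairs satisfy $d_j(Z^{2i-1},Z^{2i})\le2\lambda_j$. Each pair does so with probability less than $\frac12$. By Lemma \ref{lem:count}, with probability at least $1-\delta$,
\begin{equation}\label{eq:b}
\hat\jmath\le j^\circ .
\end{equation}

\emph{Step 3: a deterministic auxiliary path.} Write $d=d_{j^\circ}$ and $\lambda^\circ=\lambda_{j^\circ}$, and let
\[
K(Z,Z')=\exp\big(-d(Z,Z')^2/(10\lambda^\circ)^2\big).
\]
This is a Gaussian kernel on a separable Hilbert space. So $K(Z,Z')=\ip{\mu(Z)}{\mu(Z')}$ for a continuous map $\mu$ into the unit sphere of another separable Hilbert space. Let $\tilde Z$ have the law of $Z^2$ and be independent of the data. By Fact \ref{f:cov} and the definition of $j^\circ$,
\[
\E K(Z^1,\tilde Z)=\ip{\E\mu(Z^1)}{\E\mu(Z^2)}\ge\E K(Z^1,Z^2)-10\alpha(b)\ge\tfrac12e^{-0.04}-\tfrac1{81}>0.4 .
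\]
Hence some realization $\bar z=(\bar z_j)$ of $\tilde Z$ has $\E K(Z^1,\bar z)\ge0.4$. We fix this path. Since $K\le\mathbf 1\{d\le20\lambda^\circ\}+e^{-4}$,
\begin{equation}\label{eq:ball}
\Prob\big(d(Z^1,\bar z)\le20\lambda^\circ\big)\ge\tfrac13 .
\end{equation}
By Lemma \ref{lem:count}, with probability at least $1-\delta$,
\begin{equation}\label{eq:c}
\text{more than $1/5$ of the paths satisfy }d(Z^i,\bar z)\le20\lambda^\circ .
\end{equation}

\emph{Step 4: the auxiliary path has small risk.} Fix $j\le j^\circ$ and $h\in\mathcal H$. The average of $h(Z^1_j,\cdot)$ over $S_1$ is at most $B\lambda_j$. This is (\ref{eq:emp}) for $j\ge1$, and it follows from $h\le B$ for $j=0$. On the event in (\ref{eq:ball}), the average of $h(\bar z_j,\cdot)$ over $S_1$ is therefore at most $21B\lambda_j$. The function $h(\bar z_j,\cdot)$ is deterministic, so Lemma \ref{lem:lln} gives
\[
\tfrac13\big(\E_\pi h(\bar z_j,\xi)-21B\lambda_j\big)_+\le\E\Big|\E_\pi h(\bar z_j,\xi)-\frac1b\sum_{\xi\in S_1}h(\bar z_j,\xi)\Big|\le B\theta .
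\]
Taking the supremum over $h$ yields the deterministic bounds
\begin{equation}\label{eq:good}
R(\bar z_j)\le21B\lambda_j+3B\theta\qquad\text{for all }j\le j^\circ .
\end{equation}

\emph{Step 5: conclusion.} Suppose (\ref{eq:a}), (\ref{eq:b}) and (\ref{eq:c}) hold. Some path counted in (\ref{eq:c}) is among the $4/5$ that lie within $\lambda_{\hat\jmath}$ of $Z^{\hat\imath}$ in the distance $d_{\hat\jmath}$. By (\ref{eq:b}), $\|\hat z_n-\bar z_{\hat\jmath}\|\le\lambda_{\hat\jmath}+20\lambda^\circ\le21\lambda_{\hat\jmath}$. Then (\ref{eq:good}) and (\ref{eq:a}) give
\[
R(\hat z_n)\le42B\lambda_l+3B\theta\le757B\sqrt\theta .
\]
The remaining event has probability at most $3\delta\le4\sqrt\theta$, and $R\le B$ on it. Hence $\E R(\hat z_n)\le761B\sqrt\theta$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:strong}}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
\emph{Step 1: the learner.} For $r\ge1$ let $N_r=2^{r^4}$. For $i\in\mathbb Z$, let $\zeta_{r,i}$ be the output of Algorithm \ref{alg} on the window $(\xi_t:(2i-1)N_r<t\le2iN_r)$. Define
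\[
z^{(r)}=\frac1{r^4}\sum_{j=0}^{r^4-1}2^{-j}\sum_{i=1}^{2^j}\zeta_{r,i}.
\]
This point depends only on the first $N_r^2$ samples. At time $n$ the learner returns $z^{(r)}$ for the largest $r$ with $N_r^2\le n$, and returns $0$ if there is none.

For fixed $r$, the sequence $V_i=\Err(\zeta_{r,i})/2$ is stationary with values in $[0,1]$. Put
\[
a_j^+=2^{-j}\sum_{i=1}^{2^j}V_i,\qquad a_j^-=2^{-j}\sum_{i=1}^{2^j}V_{1-i},\qquad Y_r^\pm=\frac1{r^4}\sum_{j=0}^{r^4-1}a_j^\pm .
\]
Convexity gives $\Err(z^{(r)})\le2Y_r^+$, and Theorem \ref{thm:finite} gives $\E Y_r^+\to0$. We must show that $Y^+_r\to0$ almost surely.

\emph{Step 2: the past and the future agree.} By stationarity, $a_j^-$ has the law of $a_j^+$, and $(a_j^++a_j^-)/2$ has the law of $a_{j+1}^+$. Hence
\[
\E(a_j^+-a_j^-)^2=4\,\E(a_j^+)^2-4\,\E(a_{j+1}^+)^2 .
\]
The sum over $j$ telescopes to at most $4$. By the Cauchy--Schwarz inequality, $\E|Y_r^+-Y_r^-|\le2/r^2$.

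Fix $\epsilon>0$. For a threshold $c$, let $E_r^\pm=\{Y_r^\pm>c\}$. Then
\[
\int_0^{\epsilon}\sum_r\Prob(E_r^+\triangle E_r^-)\,dc\le\sum_r\E|Y_r^+-Y_r^-|<\infty .
\]
So we can fix $c\in(0,\epsilon)$ for which $\eta_q=\sum_{r\ge q}\Prob(E_r^+\triangle E_r^-)$ tends to $0$ as $q\to\infty$.

\emph{Step 3: a zero-one argument.} For $q\le q'$, let $U^\pm=\bigcup_{r=q}^{q'}E_r^\pm$ and $p=\Prob(U^+)$. The event $U^-$ depends on times $t\le0$, and $U^+$ depends on times $t>N_q$. Also $\Prob(U^+\triangle U^-)\le\eta_q$. Therefore
\[
p-\eta_q\le\Prob(U^+\cap U^-)\le p(p+\eta_q)+\alpha(N_q).
\]
This gives $p(1-p)\le\gamma_q$, where $\gamma_q=2\eta_q+\alpha(N_q)\to0$.

Take $q$ so large that $\gamma_q\le\frac18$ and $\Prob(E_r^+)\le\frac14$ for all $r\ge q$. Whenever $p\le\frac12$, we then have $p\le2\gamma_q\le\frac14$. At $q'=q$ we have $p\le\frac14$, and raising $q'$ by one raises $p$ by at most $\frac14$. By induction, $p\le2\gamma_q$ for all $q'$. Thus $\Prob(\bigcup_{r\ge q}E_r^+)\le2\gamma_q\to0$, and $\limsup_rY_r^+\le\epsilon$ almost surely. Since $\epsilon$ was arbitrary, the proof is complete.
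\end{proof}

\subsubsection{Proof of Theorem \ref{thm:schedule}}

\begin{proof}[Proof of Theorem \ref{thm:schedule}]
Let $\Xi=\{0,1\}^{\mathbb N}\times\{v\in\ell_2:\|v\|\le\frac12\}$ and
\[
f(w,(s,v))=\tfrac14\sum_cs_cw_c^2-\ip vw .
\]
This loss satisfies Assumption \ref{as:loss}. Let $(e_c)$ be the standard basis of $\ell_2$.

Suppose first that $\lambda(n)\ge2\epsilon$ infinitely often, for some $\epsilon\in(0,\frac12]$. Take the constant data $(0,\epsilon e_1)$. At those $n$ the output is $\epsilon e_1/\lambda(n)$, and its excess risk is at least $\epsilon/2$. So we may assume $\lambda(n)\to0$.

\emph{Step 1: the process.} Choose increasing $n_k$, divisible by $2^k$, with $\lambda(n_k)\le4^{-k}/100$. Put $\ell_k=2^{-k}n_k$. Partition $\mathbb N$ into finite sets $I_k$ of sizes $D_k\ge100$ with $n_k\sqrt{2^{n_k}/D_k}\le2^{-k}$. We generate the coordinates of $\xi_t=(s_t,v_t)$ independently for different $k$.

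Fix $k$ and drop it from $n_k,\ell_k,I_k,D_k$. Let $U_{t,c}$, for $t\in\mathbb Z$ and $c\in I$, be independent fair bits. Independently, let the \emph{marks} $M_t$ be i.i.d., empty with probability $1-1/n$ and otherwise uniform on $I$. For $c\in I$ set
\[
s_{t,c}=U_{t,c}\,\mathbf 1\{M_\tau\ne c\text{ for all }\tau\text{ with }|\tau-t|<n\}.
\]
On $I$, let $v_t=2^{-k}e_c/100$, where $c$ is the latest nonempty mark at the times in $(t-\ell,t]$. If there is none, let $v_t=0$ on $I$. The full process is stationary and has $\|v_t\|\le1/100$. Also $\Prob(s_{t,c}=1)\ge\frac12(1-2/D)\ge0.49$. Comparing with $w=0$, every unit vector has excess risk at least $0.49/4-0.01>0.1$.

\emph{Step 2: the learner fails.} With probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$, exactly one of $M_1,\dots,M_n$ is nonempty and it occurs by time $n/2$. Call it $c$. Then $s_{t,c}=0$ for $1\le t\le n$, and
\[
\frac1n\sum_{t=1}^nv_{t,c}\ge\frac\ell n\cdot\frac{2^{-k}}{100}\ge\lambda(n).
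\]
The partial derivative of the regularized empirical objective in $w_c$ is thus at most $\lambda(n)(w_c-1)$. This is negative in the open unit ball, so the minimizer is a unit vector. Hence the excess risk at time $n_k$ exceeds $0.1$ with probability at least $1/(2e)$, for every $k$.

\emph{Step 3: the process is strongly mixing.} Let $\alpha_k(\cdot)$ be the coefficients of component $k$. Clearly $\alpha_k(g)=0$ for $g\ge2n_k$. We show that $\alpha_k(1)\le3\cdot2^{-k}$. Fact \ref{f:prod} and dominated convergence then give $\alpha(g)\le\sum_k\alpha_k(g)\to0$.

Let $E$ and $E'$ be events determined by component $k$ at times $t\le0$ and $t\ge1$ respectively. View their indicators as functions of $(U,M)$, and let $x(M)$ and $y(M)$ be their expectations over $U$. Given $M$ the two events are independent, so their covariance is $\mathrm{Cov}(x,y)$. Let $x^\circ$ be $x$ with all marks at times $t\ge1$ made empty. Let $y^\circ$ be $y$ with all marks at times $t\le0$ made empty. Then $x^\circ$ and $y^\circ$ are independent, and
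\begin{equation}\label{eq:cov}
|\mathrm{Cov}(x,y)|=|\mathrm{Cov}(x-x^\circ,y)+\mathrm{Cov}(x^\circ,y-y^\circ)|\le\E|x-x^\circ|+\E|y-y^\circ| .
\end{equation}

Among the marks at positive times, only $M_1,\dots,M_{n-1}$ affect $E$. We empty them one at a time. Consider $M_\tau$, fix all other marks, and let $\chi(U)$ be the indicator of $E$ when $M_\tau$ is empty. Setting $M_\tau=c$ has the same effect as setting $U_{t,c}=0$ for all $t\le0$ with $|t-\tau|<n$. Let $G_c$ be the event that these bits are already $0$. The expectation over $U$ then changes by $\Delta_c=\E[\chi\mid G_c]-\E\chi$.

The events $G_c$, $c\in I$, are independent with a common probability $q\in[2^{-n},\frac12]$. So the variables $(\mathbf 1_{G_c}-q)/\sqrt{q(1-q)}$ are orthonormal, and Bessel's inequality gives $\sum_c\Delta_c^2\le(1-q)/q\le2^n$. A nonempty $M_\tau$ is uniform on $I$ and independent of the other marks. The expected absolute change is therefore at most $\sqrt{2^n/D}$. Summing over $\tau$ gives $\E|x-x^\circ|\le n\sqrt{2^n/D}\le2^{-k}$.

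For $y$, first empty the marks at the times in $(-\ell,0]$. This changes anything only with probability at most $\ell/n=2^{-k}$. Earlier marks do not affect $v_t$ for $t\ge1$. Fewer than $n$ of them affect $E'$, each by setting at most $n$ bits to $0$, so the same argument applies to them. Thus $\E|y-y^\circ|\le2\cdot2^{-k}$, and (\ref{eq:cov}) gives $\alpha_k(1)\le3\cdot2^{-k}$.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:class}}

\begin{proof}[Proof of Corollary \ref{cor:class}]
Let $\mathcal X$ be the whole reproducing kernel Hilbert space of the kernel $e^{-\|a-a'\|^2}$ on $\mathbb R^d$, and let $\mathcal Y=\{0\}$. For $\xi=(a,c)$ use the hinge loss $f(w,\xi)=(1-c\,w(a))_+$. Since $|w(a)|\le\|w\|$, Assumptions \ref{as:dom} and \ref{as:loss} hold. Let $[w]$ be the function $w$ clipped to $[-1,1]$. Clipping never increases the hinge loss. Let $L$ be the hinge risk, and $L^*$ its minimum over all measurable functions.

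Fix $u\in\mathcal X$. Let $\mathcal H$ consist of the single function $h(w,\xi)=f([w],\xi)-f(u,\xi)$, and let $B=2+\|u\|^2$. Then $|h|\le B$, the function $h$ is $1$-Lipschitz in $w$, and (\ref{eq:emp}) follows from Lemma \ref{lem:reg}(i). Proposition \ref{prop:main} gives
\[
\E L([\hat z_n])\le L(u)+800(2+\|u\|^2)\sqrt{\theta(b)} .
\]
The algorithm does not depend on $u$, and $\inf_uL(u)=L^*$ by the density in Fact \ref{f:svm}. Letting $n\to\infty$ and then taking the infimum over $u$ gives $\E L([\hat z_n])\to L^*$.

The proof of Theorem \ref{thm:strong} used only that the error is convex, takes values in $[0,2]$, and tends to $0$ in expectation. The functional $L-L^*$ on $[-1,1]$-valued functions has these properties for the outputs $[\hat z_n]$. The same averages of clipped outputs therefore have hinge risk tending to $L^*$ almost surely. By Fact \ref{f:svm}, their signs form the required rule.
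\end{proof}

\subsection{Proof of lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Write $z=z_\lambda(S)$ and $z^*=z^*_\lambda$. By the saddle point property, $z$ minimizes the $\lambda$-strongly convex function $u\mapsto\psi_S(u,z)+\frac\lambda2\|u\|^2$ on $\cZ$. Since $\psi_S(z,z)=0$,
\begin{equation}\label{eq:sc}
\psi_S(u,z)+\tfrac\lambda2\|u\|^2\ge\tfrac\lambda2\|z\|^2+\tfrac\lambda2\|u-z\|^2\qquad(u\in\cZ).
\end{equation}
By antisymmetry this reads
\begin{equation}\label{eq:vi}
\psi_S(z,u)\le\lambda\ip z{u-z}\le\lambda\|u\|^2/4 .
\end{equation}
The same argument applies to $z^*$, which proves (i).

For measurability, let $\Gamma_S(w)=\sup_{u\in\cZ}\{\psi_S(w,u)+\frac\lambda2\|w\|^2-\frac\lambda2\|u\|^2\}$. This function is continuous in $w$. It is measurable in $S$, since the supremum can be taken over a countable set. By (\ref{eq:sc}), $\Gamma_S(z)=0$ and $\Gamma_S(w)\ge\frac\lambda2\|w-z\|^2$. In a fixed dense sequence of $\cZ$, the first point with $\Gamma_S\le1/k$ is measurable in $S$ and converges to $z$ as $k\to\infty$.

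For (ii), extend $\psi(\cdot,z^*,\xi)$ to the whole space by $u\mapsto\inf_{u'\in\cZ}\{\psi(u',z^*,\xi)+2\|u-u'\|\}$. The extension is convex, $2$-Lipschitz and measurable in $\xi$. The point $z^*$ minimizes its expectation plus $\frac\lambda2\|u\|^2$ over $\cZ$. By the optimality condition and Fact \ref{f:sub}, there is a measurable $g$ with $\|g\|\le2$ such that, for $\pi$-almost every $\xi$ and all $u\in\cZ$,
\[
\psi(u,z^*,\xi)\ge\ip{g(\xi)}{u-z^*},\qquad\ip{\E_\pi g+\lambda z^*}{u-z^*}\ge0 .
\]
Let $g_S$ be the average of $g$ over $S$. Take $u=z$ here and $u=z^*$ in (\ref{eq:vi}). Almost surely,
\[
\lambda\ip z{z^*-z}\ge\psi_S(z,z^*)\ge\ip{g_S-\E_\pi g}{z-z^*}-\lambda\ip{z^*}{z-z^*}.
\]
Hence $\lambda\|z-z^*\|^2\le\ip{\E_\pi g-g_S}{z-z^*}$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
Assume $M=1$ and fix $k$. Put $V_t=g(\xi_t)$ and $W_t=\E[V_t\mid\xi_s,\,s\le t-k]$. Let $U_t$ be the unit vector in the direction of $W_t-\E_\pi g$, or $0$ if this vector vanishes. By Fact \ref{f:cov},
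\[
\E\|W_t-\E_\pi g\|=\E\ip{V_t-\E_\pi g}{U_t}\le10\alpha(k).
\]
The vectors $V_t-W_t$ have second moment at most $1$, and they are orthogonal in $L^2$ when their indices differ by at least $k$. Hence $\E\|\sum_{t=1}^N(V_t-W_t)\|^2\le2kN$. The expectation in the lemma is therefore at most $\sqrt{2k/N}+10\alpha(k)$. Minimize over $k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $p_i$ be the conditional probability of $E_i$ given $\sigma(E_1,\dots,E_{i-1})$, and let $C_i=\{p_i>p\}$. Then
\[
\E(p_i-p)_+=\Prob(E_i\cap C_i)-\Prob(E_i)\Prob(C_i)\le a .
\]
By Markov's inequality, $N^{-1}\sum_i(p_i-p)\ge0.05$ with probability at most $20a$. The martingale differences $\mathbf 1_{E_i}-p_i$ lie in predictable intervals of length $1$. By the Azuma--Hoeffding inequality, their average is at least $0.05$ with probability at most $e^{-2N(0.05)^2}=e^{-N/200}$. This proves the first bound. The second follows by passing to complements.
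\end{proof}

\end{document}
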